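# AN AVERAGE-CASE OPTIMALITY PROPERTY OF THE ℓ_2 INFEASIBILITY MEASURE FOR ARBITRARY SMOOTH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty method may stop at an infeasible local minimizer of the norm of the constraint violation even when the problem is feasible, and these points depend on the norm. We count the nondegenerate ones for an arbitrary fixed system of twice continuously differentiable constraints, averaging over the right-hand side of its $p$ equations with respect to Lebesgue measure. We prove that the ℓ_2-norm has no more of them than each of the following: (i) an ℓ_q-norm, $1\le q<2$, with independent random weights, if minimizers are discounted exponentially in their penalty value and the weights are calibrated so that the counts agree on convex problems; (ii) any randomly rotated polyhedral norm whose unit ball has the Euclidean volume, below any given level of violation; (iii) in the same sense, any smooth positively curved norm, provided that $p\le3$ or the Hessian of the Lagrangian of the feasibility problem has at most one negative eigenvalue. The inequalities hold with constant one in every region of the space of variables. Examples show that the gap in (i) can be exponential in $p$, and that the random weights or rotations cannot be omitted.

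**Key words.** nonlinear programming, penalty method, infeasibility measure, infeasible stationary point, inertia, integral geometry

**AMS subject classifications.** 90C30, 90C26, 52A22, 52A40

## 1. Introduction.

We are concerned with the constraints of the nonlinear program

$$\text{(NP}_b)\qquad \text{minimize } f(x)\quad\text{subject to}\quad c(x)\ge0,\quad g(x)=b,$$

where $c:\Omega\to\Re^m$ and $g:\Omega\to\Re^p$ are twice continuously differentiable on an open set $\Omega\subseteq\Re^n$.

Chen and Goldfarb [6] solve this problem by applying a barrier to the inequalities and an exact ℓ_2-penalty to the equations. One outcome allowed by their convergence theory is an infeasible Fritz-John point of the feasibility problem

$$\text{(FNP}_b)\qquad \text{minimize } \|g(x)-b\|_2^2\quad\text{subject to}\quad c(x)\ge0 .$$

This can happen when (NP$_b$) is feasible. Methods based on the ℓ_1-norm [11, 4] or the ℓ_∞-norm [19] have the same kind of outcome, with their own norm in (FNP$_b$). The convergence theorems look alike, but the exceptional points are different.

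The first test problem of [6], taken from Wächter and Biegler [17], shows the difference. In the first instance solved there, the ℓ_2 measure has no infeasible stationary point, while the ℓ_1 measure has a strict infeasible local minimizer (Example 1 below). We ask whether this is an accident.

*Which norm produces the fewest infeasible local minimizers?*

No norm wins on every instance, so some averaging is necessary. We keep $c$ and $g$ fixed and arbitrary. We average only over $b$ and over the weights or the orientation of the competing norm. Call a nondegenerate infeasible local minimizer a *trap*; the precise definition is in Section 2. We prove three comparisons.

◇ *Weighted norms.* Let $1\le q<2$, and discount each minimizer exponentially in its penalty value. There is exactly one law for independent constraint weights under which the ℓ_q and ℓ_2 counts agree on all convex problems. With this law, the ℓ_2 count is at most the ℓ_q count on every problem (Theorem 3.1).

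◇ *Polyhedral norms.* Scale a polyhedral norm so that its unit ball has the volume of the Euclidean ball, and rotate it at random. Below every level of violation, it has on average at least as many traps as the ℓ_2-norm (Theorem 4.3). This covers the ℓ_1- and ℓ_∞-norms for all $p$.

◇ *Smooth norms.* The same is true of every smooth positively curved norm if $p\le3$. It is true for all $p$ if the Hessian of the Lagrangian of the feasibility problem has at most one negative eigenvalue (Theorem 4.6). We have not settled the remaining cases.

The proofs start from the perturbed KKT matrix that the method of [6] factors at each iteration. Its determinant, restricted to the points where it has the inertia required by that method, is the density of local minimizers.

**1.1. Related work.** Convergence to stationary points of an infeasibility measure is a standard feature of robust methods; see Burke and Han [3]. Byrd, Curtis and Nocedal [4] study how quickly such points can be detected. These works do not count the points.

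Critical points of distance functions have been counted in algebraic geometry. Complex counts are given in [7] for the Euclidean norm, in [14] for ℓ_q-norms and in [5] for polyhedral norms. They do not distinguish real minimizers from other critical points. The average real Euclidean count is also treated in [7], by a change of variables of the Kac-Rice type that we use in Lemma 2.3. Hug [12] bounds the mean number of normals through a point of a convex body in a normed space. For sums of squares of Gaussian random functions, see Kent-Dobias [13].

Several of our tools are classical. For convex problems, Theorem 4.3 essentially reduces to the principal kinematic formula and the Alexandrov-Fenchel inequalities [15]. The coefficients in that theorem are relatives of the absolute curvature measures of Baddeley [2] and Zähle [20]. The convexity statement in Lemma 2.4 is a bordered form of a property of truncated determinants due to Šverák [16]. The weight distributions in Section 3 are those used for scale mixtures [18] and for max-stable sketches [1]. We know of no published inequality between the mean numbers of local minimizers in different norms that holds for general nonconvex constraints.

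Section 2 contains the definitions and two basic lemmas. Section 3 treats weighted norms and Section 4 rotated norms. Examples are given in Section 5 and concluding remarks in Section 6.

## 2. Preliminaries.

From now on $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ is its unit ball in $\Re^p$. The norm with unit ball $K$ is $\|\cdot\|_K$. The columns of $\nabla g$ and $\nabla c$ are the constraint gradients. We write $J_S$ for the rows of $J$ indexed by $S$, and $a_+=\max\{a,0\}$. The inertia $\mathrm{In}(\mathcal M)$ lists the numbers of positive, negative and zero eigenvalues. An empty matrix has determinant one. Finally, $dQ$ is the Haar probability measure on the orthogonal group $O(p)$.

**2.1. Definitions.** Let $W\in\Re^{\bar n\times\bar n}$ be symmetric, let $J\in\Re^{k\times\bar n}$, and let $D\succeq0$ be $k\times k$. Define

$$\mathcal M(W,J,D)=\begin{bmatrix}W&J^\top\\ J&-D\end{bmatrix},\qquad
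\Delta(W,J,D)=\begin{cases}|\det\mathcal M|,&\text{if }\mathrm{In}(\mathcal M)=(\bar n,k,0),\\0,&\text{otherwise.}\end{cases}$$

The function $\Delta$ is continuous. If $D\succ0$, then

$$\Delta(W,J,D)=\begin{cases}\det D\,\det(W+J^\top D^{-1}J),&\text{if }W+J^\top D^{-1}J\succ0,\\0,&\text{otherwise.}\end{cases}\tag{2.1}$$

Also, $\Delta(W,J,0)>0$ if and only if $J$ has full row rank and $W$ is positive definite on its null space [6, Lemma 3.1]. For $s>0$ and nonsingular $C$, congruence gives

$$\Delta(sW,J,D)=s^{\bar n-k}\Delta(W,J,sD),\qquad \Delta(W,CJ,CDC^\top)=(\det C)^2\Delta(W,J,D).\tag{2.2}$$

It costs nothing to include a twice continuously differentiable objective $\varphi$. We therefore consider

$$(\mathrm P_{\rho,b})\qquad\text{minimize } \varphi(x)+\rho(g(x)-b)\quad\text{subject to}\quad c(x)\ge0 .$$

The choice $\varphi=0$ gives the feasibility problem. The measure used by the slack-based method of [6] is included: take $(x,w)$ as the variables, $w\ge0$ as the inequalities, and $(c(x)-w,\,g(x))$ as the equality constraint map.

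We use two types of penalty $\rho$, and write $\rho^*$ for the convex conjugate.

(a) Either $\rho(z)=\frac1q\sum_i|u_iz_i|^q$ with $1<q\le2$ and $u>0$, or $\rho(z)=\frac12\|z\|_K^2$ with $K$ *smooth*. By smooth we mean that $\rho^*$ is twice continuously differentiable with positive definite Hessian away from the origin; this includes positive curvature.

(b) $\rho$ is a polyhedral norm.

For type (a), $\rho$ is differentiable, and $y=\nabla\rho(z)$ is equivalent to $z=\nabla\rho^*(y)$.

Let $\mathcal A$ be the set of inequalities active at $x$, and let $\mathcal L=\varphi-\lambda^\top c_{\mathcal A}+y^\top g$. Suppose that $\nabla c_{\mathcal A}(x)$ has full column rank, and let the columns of $Z$ be an orthonormal basis of the null space of its transpose. Put

$$\bar n=n-|\mathcal A|,\qquad W=Z^\top\nabla^2_{xx}\mathcal L\,Z,\qquad J=\nabla g(x)^\top Z .$$

Nothing below depends on the choice of $Z$.

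DEFINITION 2.1. *Let $c(x)\ge0$ and $z=g(x)-b$. We call $x$ a nondegenerate minimizer of $(\mathrm P_{\rho,b})$ if $\nabla c_{\mathcal A}(x)$ has full column rank and there are $\lambda>0$ and $y\in\mathrm{ri}\,\partial\rho(z)$ such that $\nabla_x\mathcal L=0$ and*

$$\Delta(W,J,\nabla^2\rho^*(y))>0\ \text{ for type (a)},\qquad \Delta(W,N^\top J,0)>0\ \text{ for type (b)}.$$

*Here the columns of $N$ are an orthonormal basis of the subspace parallel to $\partial\rho(z)$. If the corresponding matrix $\mathcal M$ is only required to be nonsingular, we call $x$ a nondegenerate stationary point.*

These are the usual second-order sufficient conditions, with linear independence and strict complementarity; for type (b) see [10, Chapter 14]. The multipliers are unique. By the implicit function theorem, nondegenerate points lie on countably many continuous branches as $b$, the weights and the rotation vary. Hence the counts below are measurable.

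DEFINITION 2.2. *If $\varphi=0$, a nondegenerate minimizer with $g(x)\ne b$ is called a trap.*

If $\varphi=0$, stationarity gives

$$y^\top J=0.\tag{2.3}$$

In this case a nondegenerate stationary point is infeasible exactly when $y\neq0$. This is clear for type (a). For type (b), $z\ne0$ implies $y\ne0$. If $z=0$, then $N$ is square, so $J$ has full row rank and (2.3) gives $y=0$.

**2.2. Motivation and basic results.** The equation $\nabla_x\mathcal L=0$ involves neither $\rho$ nor $b$. We will therefore write all counts as integrals over its solution set and compare the integrands.

For $\mathcal A\subseteq\{1,\dots,m\}$ and $\xi=(x,\lambda,y)$, put $G(\xi)=(\nabla_x\mathcal L,\,-c_{\mathcal A}(x))$. Let $\Lambda_{\mathcal A}$ be the set of zeros of $G$ at which $\lambda>0$, $c_i(x)>0$ for $i\notin\mathcal A$, $\nabla c_{\mathcal A}$ has full column rank, and the Jacobian $G'$ has full row rank. This set is empty or a $C^1$ manifold of dimension $p$. Give it the measure

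$$d\sigma=\frac{\det(\nabla c_{\mathcal A}^\top\nabla c_{\mathcal A})}{\sqrt{\det(G'G'^\top)}}\;d\mathcal H^p,$$

where $\mathcal H^p$ is Hausdorff measure. Let $\Lambda$ be the disjoint union of the sets $\Lambda_{\mathcal A}$. Throughout, $U\subseteq\Omega$ is a Borel set and $\Lambda(U)=\{\xi\in\Lambda: x\in U\}$. Integrals are allowed to be infinite.

LEMMA 2.3. *Let $\Pi$ and $\mathcal M$ be one of the following pairs:*

*(i) $\Pi(\xi)=g(x)-\nabla\rho^*(y)$ and $\mathcal M=\mathcal M(W,J,\nabla^2\rho^*(y))$, on the open set where $\rho^*$ is twice continuously differentiable;*

*(ii) $\Pi(\xi)=(N^\top g(x),L^\top y)$ and $\mathcal M=\mathcal M(W,N^\top J,0)$, where $[N\ L]\in O(p)$.*

*Then for every Borel function $\phi\ge0$,*

$$\int_{\Re^p}\ \sum_{\xi\in\Lambda,\ \Pi(\xi)=w}\phi(\xi)\,dw=\int_\Lambda\phi\,|\det\mathcal M|\,d\sigma .\tag{2.4}$$

*Moreover, every nondegenerate stationary point, together with its multipliers, belongs to $\Lambda$.*

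Proof. The tangent space of $\Lambda_{\mathcal A}$ is the null space of $G'$. Hence the restriction of $\Pi$ to $\Lambda_{\mathcal A}$ has Jacobian determinant

$$|\det(G,\Pi)'|\big/\sqrt{\det(G'G'^\top)}.\tag{2.5}$$

In case (i),

$$(G,\Pi)'=\begin{bmatrix}\nabla^2_{xx}\mathcal L&-\nabla c_{\mathcal A}&\nabla g\\-\nabla c_{\mathcal A}^\top&0&0\\\nabla g^\top&0&-\nabla^2\rho^*\end{bmatrix}.$$

Complete $Z$ to an orthonormal basis of $\Re^n$ and expand along the second block row and column. This gives

$$|\det(G,\Pi)'|=\det(\nabla c_{\mathcal A}^\top\nabla c_{\mathcal A})\,|\det\mathcal M|.\tag{2.6}$$

In case (ii), use $(N^\top y,L^\top y)$ as coordinates for $y$. The rows that belong to $L^\top y$ are then rows of the identity. Expanding along them leaves a matrix of the same form, with $\nabla gN$ in place of $\nabla g$ and zero in place of $\nabla^2\rho^*$. So (2.6) holds again.

Now (2.4) is the area formula [8, Section 3.2]. If $\mathcal M$ is nonsingular, (2.6) shows that $G'$ has full row rank. This proves the last statement. ∎

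The next lemma compares the integrands.

LEMMA 2.4. *Let $D=\mathrm{diag}(d_1,\dots,d_k)\succeq0$. Then $\Delta(W,J,D)$ is convex in each $d_i$ separately, and*

$$\Delta(W,J,D)\le\sum_{S\subseteq\{1,\dots,k\}}\Big(\prod_{i\notin S}d_i\Big)\,\Delta(W,J_S,0).\tag{2.7}$$

*If $W\succeq0$, then $\Delta(W,J,D)$ is affine in each $d_i$ and (2.7) is an equality.*

Proof. Fix $i$ and write $\mathcal M(s)$ and $\Delta(s)$ for the values at $d_i=s$. Let $\hat{\mathcal M}$ and $\hat\Delta$ be obtained by deleting the row and column that contain $d_i$. Then

$$(-1)^k\det\mathcal M(s)=(-1)^k\det\mathcal M(0)+s\,(-1)^{k-1}\det\hat{\mathcal M}.\tag{2.8}$$

We claim that $\Delta(s)$ is convex and that

$$\Delta(s)\le\Delta(0)+s\hat\Delta.\tag{2.9}$$

This is trivial if $\Delta(s)$ vanishes for all $s\ge0$. Otherwise some $\mathcal M(s)$ has $\bar n$ positive eigenvalues. By interlacing, $\hat{\mathcal M}$ has at least $\bar n-1$ positive eigenvalues, and therefore so has every $\mathcal M(s)$. None of these matrices has more than $\bar n$, since its lower right block is negative semidefinite. The sign of the determinant thus decides the inertia:

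$$\Delta(s)=\big((-1)^k\det\mathcal M(s)\big)_+,\qquad\hat\Delta=\big((-1)^{k-1}\det\hat{\mathcal M}\big)_+ .$$

The claim follows from (2.8). Applying (2.9) to each index in turn gives (2.7).

If $W\succeq0$, then $\mathcal M(W+\epsilon I,J,D+\epsilon I)$ has inertia $(\bar n,k,0)$ for every $\epsilon>0$. Letting $\epsilon\downarrow0$ gives $\Delta=(-1)^k\det\mathcal M$, for any $J$. The last statement now follows from (2.8). ∎

## 3. Comparison with weighted ℓ_q-norms.

In this section $\varphi$ is arbitrary. Define

$$\mathcal N_\rho(U)=\int_{\Re^p}\sum_x e^{-\rho(g(x)-b)}\,db,$$

where the sum is over the nondegenerate minimizers of $(\mathrm P_{\rho,b})$ in $U$. Equivalently, a minimizer is counted when its penalty value is below an independent exponentially distributed tolerance.

Fix $\delta>0$ and $1\le q<2$, and put

$$\rho_2(z)=\frac{\|z\|^2}{2\delta},\qquad\rho_{q,u}(z)=\frac1q\sum_{i=1}^p|u_iz_i|^q .$$

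Let $q'=q/(q-1)$ when $q>1$. The weights $u_i>0$ are independent, and their common law satisfies, for all real $s$,

$$\begin{aligned}\mathbb P(u_i>|s|)&=e^{-\delta s^2/2},&&\text{if }q=1,\\ \mathbb E\exp(-|s/u_i|^{q'}/q)&=e^{-\delta s^2/2},&&\text{if }1<q<2.\end{aligned}\tag{3.1}$$

The first line defines a Rayleigh law. The second says that $u_i^{-q'}/q$ is a positive stable variable of index $2/q'<1$; such variables exist [9, Section XIII.6].

This law is forced if the two counts are to agree on linear programs. Indeed, for $n=p=1$, $m=0$, $\varphi(x)=-sx$, $g(x)=x$ and $U=[0,1]$, the two sides of (3.1) are $\mathbb E\,\mathcal N_{\rho_{q,u}}(U)$ and $\mathcal N_{\rho_2}(U)$.

THEOREM 3.1. *Let $\varphi,c,g$ be twice continuously differentiable, let $1\le q<2$, and let the weights be independent and satisfy (3.1). Then*

$$\mathcal N_{\rho_2}(U)\le\mathbb E\,\mathcal N_{\rho_{q,u}}(U).$$

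*Equality holds if $\varphi$ is convex, the $c_i$ are concave and $g$ is affine. If $\varphi=0$, both statements also hold when only traps are counted.*

Proof. For $\rho_2$ we have $z=\delta y$. Lemma 2.3(i) gives

$$\mathcal N_{\rho_2}(U)=\int_{\Lambda(U)}\Delta(W,J,\delta I)\,e^{-\delta\|y\|^2/2}\,d\sigma.\tag{3.2}$$

Case 1. $q=1$. Fix $S\subseteq\{1,\dots,p\}$ and consider the minimizers at which $z_i=0$ exactly for $i\in S$. They correspond to the points of $\Lambda(U)$ with $\Delta(W,J_S,0)>0$ and

$$g_i(x)=b_i,\ \ |y_i|<u_i\quad(i\in S),\qquad |y_i|=u_i,\ \ y_i(g_i(x)-b_i)>0\quad(i\notin S).$$

By Tonelli's theorem we may integrate in any order. For $i\in S$, the expectation over $u_i$ gives the factor $e^{-\delta y_i^2/2}$. For $i\notin S$, the integral over $b_i$ gives $\int_0^\infty e^{-u_it}dt=1/u_i$. Multiplying this by the density $\delta u_ie^{-\delta u_i^2/2}$ gives $\delta e^{-\delta y_i^2/2}$. The integral over $u_i$ and the sum over the sign of $y_i$ then combine into an integral over $y_i\in\Re$.

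What remains is the left side of (2.4) for $\Pi=\big((g_i)_{i\in S},(y_i)_{i\notin S}\big)$. Summing over $S$, we obtain

$$\mathbb E\,\mathcal N_{\rho_{1,u}}(U)=\int_{\Lambda(U)}\sum_S\delta^{p-|S|}\Delta(W,J_S,0)\,e^{-\delta\|y\|^2/2}\,d\sigma.\tag{3.3}$$

By (2.7), the integrand in (3.3) is at least the one in (3.2).

Case 2. $1<q<2$. Here $\rho_{q,u}^*(y)=\frac1{q'}\sum_i|y_i/u_i|^{q'}$, which is twice continuously differentiable because $q'>2$. Put

$$\theta_i=\exp(-|y_i/u_i|^{q'}/q),\qquad d_i=(q'-1)|y_i|^{q'-2}u_i^{-q'}.$$

Lemma 2.3(i) gives

$$\mathbb E\,\mathcal N_{\rho_{q,u}}(U)=\int_{\Lambda(U)}\mathbb E\big[\theta_1\cdots\theta_p\,\Delta(W,J,\mathrm{diag}(d))\big]\,d\sigma.\tag{3.4}$$

By (3.1), $\mathbb E\,\theta_i=e^{-\delta y_i^2/2}$. If $y_i\ne0$, differentiating this identity gives $\mathbb E\,\theta_id_i=\delta e^{-\delta y_i^2/2}$.

On the set where $y_i=0$, we may replace $d_i$ by $\delta$ without changing (3.4). To see this, let $i\notin S$. The map $\Pi$ of Case 1 sends this set into a hyperplane, so (2.4) shows that $\det\mathcal M(W,J_S,0)=0$ almost everywhere on it. By repeated use of (2.8), $\det\mathcal M(W,J,\mathrm{diag}(d))$ does not depend on $d_i$ at such points. Neither does $\Delta$, because the inertia can change only where the determinant vanishes.

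Now use the probability measure with density proportional to $\theta_1\cdots\theta_p$. Under it the $d_i$ are independent with mean $\delta$. By Lemma 2.4, Jensen's inequality applies to one variable at a time. Hence the integrand in (3.4) is at least the one in (3.2).

For a convex problem $W\succeq0$, and Lemma 2.4 gives equality in both cases. If $\varphi=0$, counting only traps amounts to restricting the integrals to $y\ne0$, which preserves the comparisons. ∎

REMARK 3.1. *For $\varphi=f$ and $q=1$, the theorem compares the quadratic penalty function with the exact ℓ_1-penalty function. The equations are only reweighted, and are never combined with one another.*

## 4. Comparison with rotated norms.

In this section $\varphi=0$ and $p\ge2$. Let $K$ be polyhedral or smooth. For $T>0$ define

$$\mathcal T_K(U,T)=\int_{\Re^p}\#\{\text{traps }x\in U\text{ for }\|\cdot\|_K\text{ with }\|g(x)-b\|_K\le T\}\,db,$$

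$$\bar{\mathcal T}_K(U,T)=\int_{O(p)}\mathcal T_{QK}(U,T)\,dQ .$$

If $g(U)$ is bounded, these are, up to a common factor, expected numbers of traps for $b$ uniform in a large ball. The normalization $\mathrm{vol}\,K=\mathrm{vol}\,\mathbb B$ means that a given $x$ is equally likely to have violation at most $T$ in either norm.

Define the normalized mixed volumes $v_j=v_j(K)$ by

$$\mathrm{vol}(\mathbb B+TK)=\mathrm{vol}(\mathbb B)\sum_{j=0}^p\binom pj v_jT^j.\tag{4.1}$$

Then $v_p=\mathrm{vol}\,K/\mathrm{vol}\,\mathbb B$. The Alexandrov-Fenchel inequalities [15, Chapter 7] give

$$v_1\ge v_2^{1/2}\ge\dots\ge v_p^{1/p},\tag{4.2}$$

and $v_1>v_p^{1/p}$ unless $K$ is a ball.

We will need polar coordinates on $\Lambda$. Put $\xi_s=(x,s\lambda,sy)$ and $\Sigma(U)=\{\xi\in\Lambda(U):\|y\|=1\}$. Passing from $\xi$ to $\xi_s$ multiplies $W$ by $s$ and leaves $J$ unchanged.

LEMMA 4.1. *There is a locally finite measure $\sigma_1$ on $\Sigma(\Omega)$ such that, for Borel $\phi\ge0$,*

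$$\int_{\Lambda(U)\cap\{y\ne0\}}\phi\,d\sigma=\int_{\Sigma(U)}\int_0^\infty\phi(\xi_s)\,s^{p-\bar n-1}\,ds\,d\sigma_1 .$$

Proof. The map $\tau_s:\xi\mapsto\xi_s$ preserves $\Lambda_{\mathcal A}$ and has determinant $s^{|\mathcal A|+p}$. It multiplies the first $n$ components of $G$ by $s$. Hence, for every $C^1$ map $\Pi$ into $\Re^p$,

$$|\det(G,\Pi\circ\tau_s)'(\xi)|=s^{p-\bar n}\,|\det(G,\Pi)'(\xi_s)|.$$

By (2.5) and the area formula, $\sigma(\tau_sE)=s^{p-\bar n}\sigma(E)$ for Borel sets $E\subseteq\Lambda_{\mathcal A}$. Thus $\|y\|^{\bar n-p}\sigma$ is a locally finite measure on $\Sigma(\Omega)\times(0,\infty)$ that is invariant under scaling of the second factor. It is therefore of the form $\sigma_1\otimes ds/s$. ∎

**4.1. Polyhedral norms.** Let $\xi\in\Lambda$ with $y\neq0$, and let $1\le j\le p$. Denote by $\bar\Delta_j(\xi)$ the mean of $\Delta(W,V^\top J,0)$ when the columns of $V$ are a uniformly random orthonormal system of $p-j$ vectors in $y^\perp$. By (2.2) and Lemma 4.1, for Borel $\psi\ge0$,

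$$\int_{\Lambda(U)\cap\{y\ne0\}}\psi(\|y\|)\,\bar\Delta_j\,d\sigma=\int_0^\infty\psi(s)s^{j-1}ds\ \int_{\Sigma(U)}\bar\Delta_j\,d\sigma_1.\tag{4.3}$$

LEMMA 4.2. *Let $[N\ L]\in O(p)$, where $L$ has $j\ge1$ columns. For $\xi\in\Lambda$ with $y\ne0$ and Borel $\chi\ge0$,*

$$\int\chi(Q^\top y)\,\Delta(W,N^\top Q^\top J,0)\,dQ=\bar\Delta_j(\xi)\int\chi(Q^\top y)\frac{\|L^\top Q^\top y\|^2}{\|y\|^2}\,dQ .$$

Proof. Let $V=(I-yy^\top/\|y\|^2)QN$. By (2.3), $N^\top Q^\top J=V^\top J$. Moreover,

$$\det(V^\top V)=1-\frac{\|N^\top Q^\top y\|^2}{\|y\|^2}=\frac{\|L^\top Q^\top y\|^2}{\|y\|^2}.$$

If this number is zero, so is $\Delta(W,V^\top J,0)$. Otherwise put $V_0=V(V^\top V)^{-1/2}$. By (2.2),

$$\Delta(W,V^\top J,0)=\det(V^\top V)\,\Delta(W,V_0^\top J,0).$$

Replace $Q$ by $OQ$, where $O$ is uniform among the orthogonal matrices that fix $y$. This preserves $dQ$ and $Q^\top y$, and it turns $V_0$ into the uniformly distributed system $OV_0$. Averaging over $O$ gives the result. ∎

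THEOREM 4.3. *Let $c$ and $g$ be twice continuously differentiable. There are $a_1,\dots,a_p\in[0,\infty]$, depending only on $c$, $g$ and $U$, such that for every polyhedral norm and every $T>0$,*

$$\mathcal T_{\mathbb B}(U,T)\le\sum_{j=1}^pa_jT^j,\qquad\bar{\mathcal T}_K(U,T)=\sum_{j=1}^pv_j(K)\,a_jT^j.\tag{4.4}$$

*In particular, if $\mathrm{vol}\,K=\mathrm{vol}\,\mathbb B$, then $\mathcal T_{\mathbb B}(U,T)\le\bar{\mathcal T}_K(U,T)$.*

Proof. Put $a_j=\frac1p\binom pj\int_{\Sigma(U)}\bar\Delta_j\,d\sigma_1$. We first bound the Euclidean count. We then show that the polyhedral count has the stated form, with coefficients that depend only on $K$, and identify these coefficients on one convex problem.

Step 1. By Lemma 2.3(i), $\mathcal T_{\mathbb B}(U,T)$ is the integral of $\Delta(W,J,I)$ over the part of $\Lambda(U)$ where $0<\|y\|\le T$. For every $Q\in O(p)$, (2.2) and (2.7) give

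$$\Delta(W,J,I)=\Delta(W,Q^\top J,I)\le\sum_S\Delta(W,(Q^\top J)_S,0).$$

The term with $|S|=p$ vanishes by (2.3). Average over $Q$ and apply Lemma 4.2 with $\chi=1$ to obtain

$$\Delta(W,J,I)\le\sum_{j=1}^p\binom pj\frac jp\,\bar\Delta_j .$$

The first part of (4.4) follows from (4.3). By Lemma 2.4, it is an equality if $W\succeq0$ on $\Lambda(U)$.

Step 2. Let $F$ be a face of $K$ of dimension $j-1$, where $1\le j\le p$. Choose $[N\ L]\in O(p)$ so that the columns of $L$ span the linear hull of $F$. On the relative interior of the cone generated by $F$, the subdifferential of $\|\cdot\|_K$ is the conjugate face of the polar body. It has the form

$$\{y: L^\top y=w_F,\ N^\top y\in C_F\},$$

where $w_F\ne0$ and $C_F\subset\Re^{p-j}$ is a polytope with nonempty interior.

Consider the traps for $QK$ whose residual lies in the relative interior of the cone generated by $QF$. Put $\Pi_Q(\xi)=(N^\top Q^\top g(x),L^\top Q^\top y)$. For $w\in\Re^j\setminus\{0\}$, let $m(Q,w)$ be the integral over $w'\in\Re^{p-j}$ of the number of $\xi\in\Lambda(U)$ that satisfy

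$$\Pi_Q(\xi)=(w',w),\qquad\Delta(W,N^\top Q^\top J,0)>0,\qquad N^\top Q^\top y\in\frac{\|w\|}{\|w_F\|}\,\mathrm{int}\,C_F .$$

The traps in question with violation at most $T$ are described by these conditions with $(w',w)=(N^\top Q^\top b,w_F)$, together with one condition on $L^\top Q^\top b$. For given $\xi$, the latter confines $L^\top Q^\top b$ to a set of volume $T^j\gamma_F$, where $\gamma_F$ is the $j$-dimensional volume of $\mathrm{conv}(\{0\}\cup F)$. So these traps contribute $T^j\gamma_F\,m(Q,w_F)$ to $\mathcal T_{QK}(U,T)$.

The scaling $\xi\mapsto\xi_s$ shows that $m(Q,sw)=m(Q,w)$. For $O\in O(j)$, we also have

$$m\big(Q(NN^\top+LOL^\top),w\big)=m(Q,Ow).$$

Hence $\int m(Q,w)\,dQ$ does not depend on $w\ne0$. Average it over the unit ball of $\Re^j$ and apply Lemma 2.3(ii). This gives

$$\int m(Q,w_F)\,dQ=\int_{\Lambda(U)}\int\chi_F(Q^\top y)\,\Delta(W,N^\top Q^\top J,0)\,dQ\,d\sigma,$$

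where $\chi_F$ is a positive multiple of the indicator of the bounded open set

$$\{v: 0<\|L^\top v\|<1,\ \ N^\top v\in\|L^\top v\|\,\|w_F\|^{-1}\,\mathrm{int}\,C_F\}.$$

By Lemma 4.2, the inner integral is $\psi_F(\|y\|)\bar\Delta_j$, with $\psi_F$ determined by $K$ and $F$. Applying (4.3) and summing over the faces, we obtain

$$\bar{\mathcal T}_K(U,T)=\sum_{j=1}^p\beta_j(K)\,a_jT^j,\tag{4.5}$$

where the numbers $\beta_j(K)\in(0,\infty)$ do not depend on the problem.

Step 3. Take $n=p$, $g(x)=x$, $c(x)=1-\|x\|^2$ and $U=\Re^p$. This problem is convex, so there are no traps for $b\in\mathbb B$. For $b\notin\mathbb B$, every norm has exactly one minimizer. It satisfies $\|x\|=1$, $y=-2\lambda x$ and $W=2\lambda I\succ0$.

For the Euclidean norm this minimizer is a trap. Equality in Step 1 gives $\sum_ja_jT^j=\mathrm{vol}(\mathbb B)((1+T)^p-1)$, so $a_j=\binom pj\mathrm{vol}(\mathbb B)$.

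For a polyhedral norm, the range of $J$ is $y^\perp$. The vector $y$ is not in the range of $N$, because $y^\top z>0$ and $N^\top z=0$. Hence $N^\top J$ has full row rank. The minimizer is therefore a trap unless $y$ lies on the relative boundary of the subdifferential. In that case $b=-y/\|y\|-z$, where $z$ ranges over a cone of dimension $j$ and $y$ over a set of dimension $p-j-1$. Such $b$ form a null set.

Thus $\bar{\mathcal T}_K(U,T)=\mathrm{vol}(\mathbb B+TK)-\mathrm{vol}(\mathbb B)$. Comparing (4.1) with (4.5) gives $\beta_j(K)=v_j(K)$. The last statement of the theorem follows from (4.2). ∎

REMARK 4.1. *By (2.8), Lemma 2.4 remains true with $|\det\mathcal M|$ in place of $\Delta$. The same proofs therefore give Theorems 3.1 and 4.3 for nondegenerate stationary points in place of minimizers. The constant one in Theorem 4.3 is best possible, as polytopes approaching $\mathbb B$ show in Step 3.*

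**4.2. Smooth norms.** For a smooth norm the count need not be a polynomial in $T$, and we need a different argument.

Let $d=p-1$, and let $h_K$ be the support function of $K$. For a unit vector $\nu$, let $R_K(\nu)\succ0$ be the restriction of $\nabla^2h_K(\nu)$ to $\nu^\perp$, which we identify with $\Re^d$. In this subsection $(h,R)=(h_{QK}(\nu),R_{QK}(\nu))$, and $\mathbb E$ is the mean over $Q$. The law of $(h,R)$ does not depend on $\nu$ and is invariant under orthogonal conjugation of $R$.

Let $e_j$ denote the $j$th elementary symmetric function of the eigenvalues of a matrix. The integral formula for mixed volumes [15, Section 5.3] reads

$$\mathbb E\,[h\,e_j(R)]=\binom dj v_{j+1},\qquad0\le j\le d.\tag{4.6}$$

For a symmetric $d\times d$ matrix $A$ we also have

$$\int_{O(d)}\det(I+tORO^\top A)\,dO=\sum_{j=0}^d\binom dj^{-1}e_j(A)\,e_j(R)\,t^j.\tag{4.7}$$

To verify this, diagonalize $A$ and expand in principal minors. All principal minors of $ORO^\top$ of a given order have the same mean.

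Define

$$\Psi_K(A,T)=\mathbb E\int_0^Th\,\Delta(A,I,tR)\,dt .$$

By (2.1), $\Delta(A,I,tR)$ equals $\det(I+tRA)$ if $(tR)^{-1}+A\succ0$, and is zero otherwise.

LEMMA 4.4. *Let $K$ be smooth with $\mathrm{vol}\,K=\mathrm{vol}\,\mathbb B$, and let $A$ be symmetric and nonsingular. If $A$ has at most one negative eigenvalue, or if $d=2$, then $\Psi_K(A,T)\ge\Psi_{\mathbb B}(A,T)$.*

Proof. The integrand of $\Psi_{\mathbb B}$ vanishes once $I+tA$ ceases to be positive definite, while $\Psi_K$ is nondecreasing in $T$. We may therefore assume that $I+TA\succeq0$. Then

$$\Psi_{\mathbb B}(A,T)=\int_0^T\det(I+tA)\,dt=\sum_{j=1}^pe_{j-1}(A)\frac{T^j}j.\tag{4.8}$$

Case 1. $A$ has at most one negative eigenvalue. Then $(tR)^{-1}+A$ has at most one nonpositive eigenvalue, so $\Delta(A,I,tR)=(\det(I+tRA))_+$. By (4.6) and (4.7), for every $\tau\in(0,T]$,

$$\Psi_K(A,T)\ge\sum_{j=1}^pe_{j-1}(A)\frac{v_j\tau^j}j.\tag{4.9}$$

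There is an index $i\in\{1,\dots,p\}$ such that $e_{j-1}(A)\ge0$ for $j\le i$ and $e_{j-1}(A)\le0$ for $j>i$. This is clear if $A\succ0$. Otherwise let $-\kappa$ be the negative eigenvalue, and let $A'$ be the diagonal matrix of the remaining ones. Then $e_j(A)=e_j(A')-\kappa e_{j-1}(A')$, and the ratios $e_j(A')/e_{j-1}(A')$, $1\le j\le d$, decrease by Newton's inequalities.

Take $\tau=Tv_i^{-1/i}$. By (4.2), $\tau\le T$. Also by (4.2), $v_j\tau^j\ge T^j$ for $j\le i$, and $v_j\tau^j\le T^j$ for $j>i$. So each term of (4.9) is at least the corresponding term of (4.8).

Case 2. $d=2$ and $A\prec0$. Write the eigenvalues as $-a\pm\epsilon$, with $a>\epsilon\ge0$. Note that $T\le1/a$.

If $taR\prec I$, then $(tR)^{-1}+A$ has positive trace, and hence $\Delta(A,I,tR)\ge\det(I+tRA)$. By (4.7), the mean of this determinant over conjugations of $R$ is $\det(I-taR)-\epsilon^2t^2\det R$. Since $\mathbb E[h\det R]=v_3=1$,

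$$\Psi_K(A,T)\ge\Psi_K(-aI,T)-\epsilon^2T^3/3 .$$

For $K=\mathbb B$ this is an equality. It remains to prove that

$$\Psi_K(-aI,T)\ge\int_0^T(1-at)^2dt=\frac{1-(1-aT)^3}{3a}.\tag{4.10}$$

Let $C=a^{-1}\mathbb B$. For $b\in\mathrm{int}\,C$, let $t=t(b)$ be the largest number with $b+tK\subseteq C$. The function $v\mapsto a^{-1}\|v\|-b^\top v-th_K(v)$ is nonnegative and vanishes at some unit vector $\nu$. The first- and second-order conditions at $\nu$ give

$$b=a^{-1}\nu-t\nabla h_K(\nu),\qquad taR_K(\nu)\preceq I .$$

The map $(\nu,t)\mapsto b$ has Jacobian determinant $h_K(\nu)\,|\det(a^{-1}I-tR_K(\nu))|$. Therefore

$$\mathrm{vol}\{b\in\mathrm{int}\,C:t(b)\le T\}\le4\pi a^{-2}\,\Psi_K(-aI,T).$$

The remaining points of $\mathrm{int}\,C$ form a convex set $C'$ with $C'+TK\subseteq C$. The Brunn-Minkowski inequality [15, Section 7.1] gives $\mathrm{vol}\,C'\le\frac{4\pi}3(a^{-1}-T)^3$, and this bound is trivial if $C'$ is empty. The two volumes add up to $\frac{4\pi}3a^{-3}$, so (4.10) follows. ∎

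We next connect $\Psi_K$ with the number of traps. For $\xi\in\Sigma(U)$ put $\nu=y$. By (2.3), $J$ maps into $\nu^\perp$. Let $\hat J$ be $J$ regarded as a map into this $d$-dimensional space.

LEMMA 4.5. *If $K$ is smooth, then*

$$\bar{\mathcal T}_K(U,T)=\int_{\Sigma(U)}\mathbb E\int_0^Th\,\Delta(W,\hat J,tR)\,dt\,d\sigma_1.\tag{4.11}$$

Proof. For the norm with unit ball $QK$ we have $\rho^*=\frac12h_{QK}^2$. At the multiplier $s\nu$, the violation is $sh$ and

$$\nabla^2\rho^*(s\nu)=\nabla h_{QK}(\nu)\nabla h_{QK}(\nu)^\top+h\,\nabla^2h_{QK}(\nu).$$

The $(\nu,\nu)$ entry of this matrix is $h^2$, and the Schur complement of that entry is $hR$. Since $\nu^\top J=0$, eliminating the entry and applying (2.2) gives

$$\Delta(sW,J,\nabla^2\rho^*)=h^2\Delta(sW,\hat J,hR)=h^2s^{\bar n-d}\Delta(W,\hat J,shR).$$

Now apply Lemmas 2.3(i) and 4.1. The powers of $s$ cancel, and the substitution $t=sh$ gives (4.11). ∎

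THEOREM 4.6. *Let $c$ and $g$ be twice continuously differentiable, and let $K$ be smooth with $\mathrm{vol}\,K=\mathrm{vol}\,\mathbb B$. Suppose that either*

*(i) $p\le3$, or*

*(ii) $W$ has at most one negative eigenvalue at each point of $\Lambda(U)$.*

*Then $\mathcal T_{\mathbb B}(U,T)\le\bar{\mathcal T}_K(U,T)$ for all $T>0$.*

Proof. We compare the inner integrals in (4.11) for fixed $(W,\hat J)$. By continuity we may replace $W$ by $W+\epsilon I$, and so assume that $W$ is nonsingular. Let $k$ be its number of negative eigenvalues, and put $P=\hat JW^{-1}\hat J^\top$. Taking the Schur complement of $W$, we find that

$$\Delta(W,\hat J,tR)=|\det W|\,|\det(P+tR)|$$

if $P+tR$ has exactly $k$ negative eigenvalues, and that $\Delta(W,\hat J,tR)=0$ otherwise.

The matrix $P$ has at most $k$ negative eigenvalues. If it has fewer, both inner integrals vanish. If it has exactly $k$, the expression above is continuous in $P$. We may then replace $P$ by $P+\epsilon I$ for small $\epsilon>0$, and so assume that $P$ is nonsingular.

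Put $A=P^{-1}$, which has $k$ negative eigenvalues. The same Schur complement formula, applied to $(A,I)$, shows that the expression above equals $|\det W\det P|\,\Delta(A,I,tR)$. The two inner integrals are thus the same multiple of $\Psi_K(A,T)$ and $\Psi_{\mathbb B}(A,T)$. Lemma 4.4 applies under either hypothesis. ∎

REMARK 4.2. *Hypothesis (ii) holds if, for each fixed $x_1$, the map $g$ is affine and the functions $c_i$ are concave in the other variables. Example 1 is of this kind.*

## 5. Examples.

**(A) The gap can be large.**

EXAMPLE 1. The constraints of Wächter and Biegler [17] are

$$g(x)=(x_1^2-x_2,\ x_1-x_3)=b,\qquad x_2\ge0,\quad x_3\ge0 .$$

They are feasible for every $b$, so every trap is a false indication of infeasibility.

The first instance in [6] has $b=(1,\frac12)$. After minimizing over $x_2$ and $x_3$, the violations are $(1-x_1^2)_+$ and $(\frac12-x_1)_+$. Their sum has a strict local minimizer at $x_1=-1$, which is a trap with $y=(-\frac12,-1)$. Half the sum of their squares has derivative $2x_1^3-x_1-\frac12<0$ on $[-1,\frac12]$. Its derivative is also negative at all other $x_1<1$. So the ℓ_2 measure has no infeasible stationary point.

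Now let $b$ vary and take $U=\{|x_1|\le1\}$. The integrands in (3.2) and (3.3) can be nonzero only on the part of $\Lambda$ given by

$$x=(-s,0,0),\qquad y=-\eta\,(1,2s),\qquad s,\eta>0 .$$

There $W=-2\eta$, $J=(-2s,1)^\top$ and $d\sigma=ds\,d\eta$. With $\gamma=1+4s^2$,

$$\mathcal N_{\rho_2}(U)=\int_0^1\!\!\int_0^\infty\delta(\gamma-2\delta\eta)_+\,e^{-\delta\gamma\eta^2/2}\,d\eta\,ds\le\frac{25}4,$$

$$\mathbb E\,\mathcal N_{\rho_{1,u}}(U)=\int_0^1\!\!\int_0^\infty\delta\gamma\,e^{-\delta\gamma\eta^2/2}\,d\eta\,ds\ge\sqrt{\pi\delta/2}.$$

The ratio of the second count to the first exceeds one for every $\delta$, and tends to infinity with $\delta$. For $k$ copies of the system in separate variables, both counts are raised to the power $k$. For fixed $\delta$, the ratio then grows exponentially in $p=2k$.

**(B) Averaging over the right-hand side alone is not enough.**

EXAMPLE 2. Let $n=1$, $m=0$, $U=[0,1]$ and $g(x)=(x,\ \sin(\omega x)/(2\omega))$. Since $|g_2'|\le\frac12$, the unweighted ℓ_1 measure has the single local minimizer $x=b_1$. Its count below level $T$ is $2T$ for every $\omega$.

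Let $\kappa$ be the curvature of the curve $g(U)$. The Euclidean count is the arc length integral of

$$\sum_\pm\int_0^T(1\pm t\kappa)_+\,dt\ \ge\ \tfrac12T^2|\kappa|,$$

which tends to infinity with $\omega$. The discounted counts behave in the same way. So the random weights in Theorem 3.1 and the random rotation in Theorem 4.3 cannot be dropped.

**(C) Theorem 4.6 does not extend to stationary points.**

EXAMPLE 3. Let $n=2$, $m=0$ and $g(x)=(x_1,x_2,x_1x_2)$, and let $U$ be the unit disk. The shape operator $A$ of the surface $g(U)$ has $\det A<0$. For smooth $K$ with $\mathrm{vol}\,K=\mathrm{vol}\,\mathbb B$, the mean count of nondegenerate infeasible stationary points below level $T$ is

$$\int_{g(U)}\sum_\pm\mathbb E\int_0^Th\,|\det(I\pm tRA)|\,dt\,d\mathcal H^2 .$$

Both determinants are negative for all large $t$, uniformly in $x$ and $Q$. By (4.6) and (4.7), the count equals

$$\frac{2T^3}3\int_{g(U)}|\det A|\,d\mathcal H^2-2v_1(K)\,T\,\mathcal H^2(g(U))+O(1)\qquad(T\to\infty).$$

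Since $v_1(K)>1$ for $K\ne\mathbb B$, every other smooth norm has fewer such stationary points than the Euclidean norm when $T$ is large. By Theorem 4.6, none has fewer traps.

## 6. Concluding remarks.

The choice of norm in a penalty method decides where the method may wrongly report infeasibility. For arbitrary twice continuously differentiable constraints, we have shown that the ℓ_2-norm used in [6] has, on average over the right-hand side, no more traps than a calibrated randomly weighted ℓ_q-norm with $1\le q<2$, or a randomly rotated polyhedral norm of the same volume. In the weighted comparison the counts agree on convex problems, so the whole excess is caused by nonconvexity.

These results count nondegenerate minimizers. They do not measure basins of attraction, which depend on the algorithm. We have also left open whether Theorem 4.6 holds for $p\ge4$ without hypothesis (ii). By its proof, it would be enough to establish Lemma 4.4 for all nonsingular symmetric $A$, which is a question about convex bodies alone.

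## REFERENCES

[1] A. Andoni, *High frequency moments via max-stability*, in Proc. IEEE ICASSP, 2017.

[2] A. Baddeley, *Absolute curvatures in integral geometry*, Math. Proc. Cambridge Philos. Soc., 88 (1980), pp. 45-58.

[3] J. V. Burke and S. P. Han, *A robust sequential quadratic programming method*, Math. Programming, 43 (1989), pp. 277-303.

[4] R. H. Byrd, F. E. Curtis and J. Nocedal, *Infeasibility detection and SQP methods for nonlinear optimization*, SIAM J. Optim., 20 (2010), pp. 2281-2299.

[5] T. Ö. Çelik, A. Jamneshan, G. Montúfar, B. Sturmfels and L. Venturello, *Wasserstein distance to independence models*, J. Symbolic Comput., 104 (2021), pp. 855-873.

[6] L. Chen and D. Goldfarb, *Interior-point ℓ_2-penalty methods for nonlinear programming with strong global convergence properties*, CORC Technical Report TR-2004-08, Columbia University, 2005; Math. Programming, 108 (2006), pp. 1-36.

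[7] J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels and R. R. Thomas, *The Euclidean distance degree of an algebraic variety*, Found. Comput. Math., 16 (2016), pp. 99-149.

[8] H. Federer, *Geometric Measure Theory*, Springer-Verlag, 1969.

[9] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[10] R. Fletcher, *Practical Methods of Optimization*, 2nd ed., Wiley, 1987.

[11] N. I. M. Gould, D. Orban and Ph. L. Toint, *An interior-point ℓ_1-penalty method for nonlinear optimization*, Report RAL-TR-2003-022, Rutherford Appleton Laboratory, 2003.

[12] D. Hug, *On the mean number of normals through a point in the interior of a convex body*, Geom. Dedicata, 55 (1995), pp. 319-340.

[13] J. Kent-Dobias, *Conditioning the complexity of random landscapes on marginal optima*, arXiv:2407.02082, 2024.

[14] K. Kubjas, O. Kuznetsova and L. Sodomaco, *Algebraic degree of optimization over a variety with an application to p-norm distance degree*, arXiv:2105.07785, 2021.

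[15] R. Schneider, *Convex Bodies: The Brunn-Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[16] V. Šverák, *New examples of quasiconvex functions*, Arch. Rational Mech. Anal., 119 (1992), pp. 293-300.

[17] A. Wächter and L. T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Programming, 88 (2000), pp. 565-574.

[18] M. West, *On scale mixtures of normal distributions*, Biometrika, 74 (1987), pp. 646-648.

[19] Y. Yuan, *On the convergence of a new trust region algorithm*, Numer. Math., 70 (1995), pp. 515-539.

[20] M. Zähle, *Absolute curvature measures*, Math. Nachr., 140 (1989), pp. 83-90.
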